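# NONNEGATIVE INERTIA OF ANY MEMORY CANNOT BEAT THE $N^{-1/2}$ WORST-CASE RATE OF THE KRASNOSELSKII-MANN ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Krasnoselskii-Mann iterations for nonexpansive mappings in Hilbert space with nonnegative relaxation parameters. Each step starts from one extrapolated point, obtained by adding to the current iterate a nonnegative combination of any number of earlier steps. For every $N$ we give an orthogonal matrix and a unit starting vector for which all such methods, even with parameters tailored to the problem, leave a residual of at least $1/(100\sqrt N)$ after $N$ steps. This order is already attained without inertia. More generally, for methods whose steps are linear combinations of past residuals, with negative coefficients of total size at most $\kappa$, the optimal worst-case order is $1/\min\{N,\max\{\sqrt N,\kappa\}\}$. Among methods with nonnegative one-step inertia, Krasnoselskii's iteration is exactly optimal. The lower bound extends, up to a constant factor, to the error-free inertial modified iteration with small summable deficits. It also holds for inertial Douglas-Rachford splitting and, for bounded parameters without deficits, already for $l_1$-regularized least squares.

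**MSC:** 47H09; 47J26; 65K15; 05C31

**Keywords:** Inertial Krasnoselskii-Mann iteration; optimal convergence rate; Douglas-Rachford splitting; independence polynomial

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is,
$$\|Tx-Ty\|\le\|x-y\|\qquad(x,y\in H).$$
We assume that $F(T):=\{x:Tx=x\}$ is nonempty, and we write $d_0$ for the distance from the starting point to $F(T)$.

The iteration of Krasnoselskii [1] and Mann [2] is
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n. \tag{1.1}$$
For $\lambda_n=1/2$ it gives $\|x_N-Tx_N\|\le 2d_0/\sqrt{N+1}$. In the hope of faster convergence, Alvarez and Attouch [3], Maingé [4], and Boţ, Csetnek and Hendrich [5] added an inertial term:
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda_n)w_n+\lambda_nTw_n,\qquad\alpha_n\ge0. \tag{1.2}$$

Building on Kanzow and Shehu [6], Padcharoen, Kumam, Chaipunya and Shehu [7] studied the modified scheme
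$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nw_n+\delta_nTw_n+r_n. \tag{1.3}$$
Here the errors $r_n$ and the *deficits* $1-\beta_n-\delta_n\ge0$ are summable, and $\alpha_n$ is chosen online from the iterates. They proved weak convergence and observed that larger inertia improved their image restorations. They left the rate of (1.3) and its variants, and a comparison with accelerated methods, for future work. The general rates for (1.2) in [8, 9] have the same exponent $1/2$ as those for (1.1).

This raises the question of whether any rule for choosing the inertia can improve that exponent. To include multi-step inertia (see [10]), we consider
$$w_n=x_n+\sum_{k=1}^{n}\alpha_{n,k}(x_k-x_{k-1}),\qquad x_{n+1}=\beta_nw_n+\delta_nTw_n,\qquad n\ge0, \tag{1.4}$$
with $\alpha_{n,k}\ge0$ and $\delta_n\ge0$.

General complexity bounds do not settle the question. Halpern's iteration [11] achieves $2d_0/(N+1)$ [12], which is optimal [13]; see also [14] for adaptive polynomial methods and [15] for the fast Krasnoselskii-Mann method. Lower bounds with exponent $1/2$ are known for (1.1) [16, 17, 18], and for stationary finite-memory methods in monotone games [19]. Poon and Liang [20] explained the local failure of inertia by spiralling trajectories, and Gidel et al. [21] showed the benefit of negative momentum in games. We know of no lower bound with exponent $1/2$ that covers variable inertia with unrestricted memory.

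We answer the question by determining the rate of a larger class of methods. Consider
$$u_{k+1}=u_k+\sum_{j=0}^{k}c_{j,k}(Tu_j-u_j),\qquad 0\le k<N, \tag{1.5}$$
with real coefficients, and call
$$\sum_{0\le j\le k<N}\max\{-c_{j,k},0\}$$
the *backward mass*. Without deficits, (1.4) leads to backward mass zero. Theorem 3.1 shows that the optimal worst-case residual with backward mass at most $\kappa$ is, up to absolute constants,
$$\frac{d_0}{\min\{N,\max\{\sqrt N,\kappa\}\}}.$$
Thus a method can accelerate only by taking back parts of its earlier steps. Theorem 3.2 applies this to (1.4), and Theorem 3.3 finds the exact optimal constant for (1.2). In each lower bound the operator is fixed before the parameters are chosen, so safeguards, line searches and randomized rules are covered.

A plane rotation, the usual hard example, cannot prove Theorem 3.1 (see Remark 3.5). Instead we identify the iteration polynomial with the independence polynomial of an interval graph. We prove an inequality for independence polynomials in a complex sector, and transfer it to the unit circle by the maximum principle.

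## 2. Preliminaries

**Lemma 2.1.** *The following estimates hold.*

(a) (see [16, 22]) *If $x_{n+1}=\frac12(x_n+Tx_n)$, then $\|x_n-Tx_n\|$ is nonincreasing and $\sum_{n\ge0}\|x_n-Tx_n\|^2\le4d_0^2$.*

(b) (Gu and Yang [23]) *For the same sequence and $N\ge1$,*
$$\|x_N-Tx_N\|\le 2d_0\sqrt{N^N/(N+1)^{N+1}}.$$

(c) (Lieder [12]) *If $u_{k+1}=\frac1{k+2}u_0+\frac{k+1}{k+2}Tu_k$, then $\|u_n-Tu_n\|\le2d_0/(n+1)$.*

Part (b) is stated in [23] for the proximal point algorithm in Euclidean space. It applies here because $(I+T)/2$ is a resolvent and only finitely many vectors are involved.

Consider a finite simple graph with vertex set $V$ and weights $h_v>0$. A set of vertices is *independent* if no two of its members are adjacent. For $U\subset V$ put
$$Z_U(s):=\sum_{\substack{J\subset U\\ J\text{ independent}}}s^{|J|}\prod_{v\in J}h_v .$$
Let $\Gamma(v)$ consist of $v$ and its neighbours, and let $d_v:=\sum_{u\in\Gamma(v)}h_u$. The definition gives
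$$Z_U=Z_{U\setminus\{v\}}+sh_vZ_{U\setminus\Gamma(v)}\quad(v\in U),\qquad Z_V'=\sum_{v\in V}h_vZ_{V\setminus\Gamma(v)}. \tag{2.1}$$

The next lemma is proved by Dobrushin's inductive method (see [24]).

**Lemma 2.2.** *Put $t_1=\sum_vh_v$ and $t_2=\frac12\sum_vh_vd_v$. If $s\in\mathbb C$ and $|s|d_v\le1/10$ for all $v$, then $Z_V(s)\ne0$ and*
$$\big|\log|Z_V(s)|-\operatorname{Re}(t_1s-t_2s^2)\big|\le \tfrac14t_2|s|^2 .$$

*Proof.* We show by induction on $|U|$ that, for $v\in U$,
$$Z_U(s)=Z_{U\setminus\{v\}}(s)\exp\big(sh_v(1+\vartheta)\big)\quad\text{for some }|\vartheta|\le1/7. \tag{2.2}$$
Let $a=|s|h_v$, and let $b$ be $|s|$ times the total weight of the neighbours of $v$ in $U$. Then $a+b\le1/10$. Deleting these neighbours one at a time from $U\setminus\{v\}$, we obtain from the induction hypothesis
$$Z_{U\setminus\Gamma(v)}(s)=e^{\omega}Z_{U\setminus\{v\}}(s),\qquad|\omega|\le8b/7 .$$
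Hence $|e^\omega-1|\le1.3b$ and $|e^\omega|\le1.13$. By (2.1), $Z_U=Z_{U\setminus\{v\}}(1+sh_ve^\omega)$. Since $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$,
$$|\log(1+sh_ve^\omega)-sh_v|\le1.3ab+(1.13a)^2\le1.3a(a+b)\le a/7 .$$
This proves (2.2), and in particular $Z_V(s)\neq0$.

By (2.2), $Z_{V\setminus\Gamma(v)}/Z_V=\exp(-sd_v(1+\vartheta))$ with $|\vartheta|\le1/7$. Using $|e^{-w}-1+w|\le0.6|w|^2$ for $|w|\le0.12$, we get
$$\Big|\frac{Z_{V\setminus\Gamma(v)}(s)}{Z_V(s)}-1+sd_v\Big|\le|s|d_v\Big(\frac17+0.06\cdot\frac{64}{49}\Big)\le\frac{|s|d_v}4 .$$
The second identity in (2.1) now gives $|Z_V'/Z_V-t_1+2t_2s|\le t_2|s|/2$. The same estimate holds at every point of the segment $[0,s]$, and integration completes the proof. ∎

The following inequality is the key to the paper. It requires no bound on the weights or the degrees.

**Lemma 2.3.** *Let $s_0>0$, and let $s\in\mathbb C$ satisfy*
$$\operatorname{Re}s\ge4\max\{s_0,|\operatorname{Im}s|\}. \tag{2.3}$$
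*Then, for every finite graph with positive weights,*
$$|Z_V(s)|\le Z_V(s_0)^{\operatorname{Re}s/s_0}.$$

*Proof.* After rescaling the weights we may take $s_0=1$. Write $s=k(1+iy)$ with real $k\ge4$ and $|y|\le1/4$. We use induction on $|V|$, the empty graph being trivial. For $v\in V$ put
$$\rho_v=\frac{Z_{V\setminus\Gamma(v)}(1)}{Z_{V\setminus\{v\}}(1)}\in(0,1],\qquad a_v=\frac{Z_V(1)}{Z_{V\setminus\{v\}}(1)}=1+h_v\rho_v .$$
By (2.1) and the induction hypothesis,
$$|Z_V(s)|\le Z_{V\setminus\{v\}}(1)^k\big(1+|s|h_v\rho_v^k\big).$$
We are therefore done if $1+|s|h_v\rho_v^k\le a_v^k$ for some $v$.

Suppose that this fails for every $v$. We show that Lemma 2.2 then applies. The inequality $\sinh kt\ge k\sinh t$ for $t\ge0$ gives $a^k-1\ge k(a-1)a^{(k-1)/2}$ for $a\ge1$. Hence
$$k\sqrt{1+y^2}\,h_v\rho_v^k>a_v^k-1\ge kh_v\rho_v\,a_v^{(k-1)/2},$$
so $(a_v/\rho_v^2)^{k-1}<1+y^2$. Put $Q_v=Z_{V\setminus\Gamma(v)}(1)/Z_V(1)$ and $\varepsilon=1/(16(k-1))$. Then
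$$\frac1{Q_v}=\frac{a_v}{\rho_v}\le(1+y^2)^{1/(k-1)}\le1+\varepsilon\qquad\text{for all }v. \tag{2.4}$$

Choose a random independent set $J$ with probability $\prod_{u\in J}h_u/Z_V(1)$. Fix $v$ and let $X=|J\cap\Gamma(v)|$. We have $\mathbb P(X=0)=Q_v$ and $\mathbb P(u\in J)=h_uQ_u$. For $u'\ne u$, deletion of $u'$ shows that
$$\mathbb P(u,u'\in J)\le h_{u'}\mathbb P(u\in J).$$
Consequently $\mathbb EX^2\le(1+d_v)\mathbb EX$. By (2.4) and the Cauchy-Schwarz inequality,
$$\frac{\varepsilon}{1+\varepsilon}\ge\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\mathbb EX}{1+d_v}\ge\frac{d_v}{(1+\varepsilon)(1+d_v)} .$$
Thus $d_v\le\varepsilon/(1-\varepsilon)=1/(16k-17)$, and $|s|d_v\le\sqrt{17}/47<1/10$.

Applying Lemma 2.2 at $s$ and at $1$, we obtain
$$\log|Z_V(s)|\le t_1k-t_2k^2\Big(1-y^2-\frac{1+y^2}4\Big)\le t_1k-\frac{t_2k^2}2\le k\Big(t_1-\frac54t_2\Big)\le k\log Z_V(1).$$
This completes the induction. ∎

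With the coefficients of (1.5) we associate the polynomials
$$P_0=1,\qquad P_{k+1}(s)=P_k(s)+s\sum_{j=0}^kc_{j,k}P_j(s). \tag{2.5}$$
They satisfy $\deg P_k\le k$ and $P_k(0)=1$. If $T$ is linear, then $u_k=P_k(T-I)u_0$.

**Lemma 2.4.** *Suppose that the backward mass is at most $\kappa$, and let $s_0>0$. Then there is $\tau\ge0$ such that*

(a) $P_N(s_0)\ge(2-e^{\kappa s_0})e^{\tau s_0}$;

(b) $|P_N(s)|\le\exp(\tau\operatorname{Re}s+\kappa|s|)$ *whenever* (2.3) *holds.*

*Proof.* Give the integer interval $\{j,\dots,k\}$ the weight $c_{j,k}$. For a family $J$ of intervals, let $c_J$ be the product of their weights. Then
$$P_n(s)=\sum_Js^{|J|}c_J,$$
where $J$ runs over the families of pairwise disjoint intervals in $\{0,\dots,n-1\}$. Indeed, this sum satisfies (2.5): in a family within $\{0,\dots,k\}$, either no interval contains $k$, or one interval is $\{j,\dots,k\}$ and the others lie in $\{0,\dots,j-1\}$.

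Let $V$ be the set of intervals of positive weight, two distinct intervals being adjacent if they meet. Grouping the families according to their members of negative weight gives
$$P_N(s)=\sum_Js^{|J|}c_JZ_{V(J)}(s). \tag{2.6}$$
Here $J$ runs over the disjoint families of intervals of negative weight, and $V(J)$ consists of the members of $V$ that meet no member of $J$. In this sum, $\sum_J|s|^{|J|}|c_J|\le e^{\kappa|s|}$.

Define $\tau\ge0$ by $Z_V(s_0)=e^{\tau s_0}$. Then $1\le Z_{V(J)}(s_0)\le e^{\tau s_0}$, so Lemma 2.3 and (2.6) give (b). At $s=s_0$, the empty family contributes $e^{\tau s_0}$ to (2.6). The other terms have total modulus at most $(e^{\kappa s_0}-1)e^{\tau s_0}$. This gives (a). ∎

## 3. Main Results

**Theorem 3.1.** *Let $N\ge1$, $\kappa\ge0$ and $M:=\min\{N,\max\{\sqrt N,\kappa\}\}$.*

(i) *There are an orthogonal matrix $T$ of order at most $18N$ and a unit vector $u_0$ such that every sequence* (1.5) *of backward mass at most $\kappa$ satisfies*
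$$\|u_n-Tu_n\|\ge\frac1{100M},\qquad0\le n\le N.$$

(ii) *There are coefficients of backward mass at most $\kappa$, depending only on $N$ and $\kappa$, such that for every nonexpansive $T:H\to H$ with a fixed point and every $u_0$,*
$$\|u_N-Tu_N\|\le\frac{2d_0}M .$$

In (i) we have $d_0\le1$, since $0\in F(T)$. The two bounds therefore match up to a factor of $200$.

*Proof.* (i) It suffices to treat $n=N$, because a shorter sequence can be extended with zero coefficients. Write $P=P_N$ and $R=\|u_N-Tu_N\|$.

If $\kappa>N$, we use the signed shift, as in [13]. On $\mathbb R^{N+1}$ let $Te_i=e_{i+1}$ for $0\le i<N$, let $Te_N=-e_0$, and let $u_0=(N+1)^{-1/2}\sum_ie_i$. Then
$$(T-I)u_N=-2(N+1)^{-1/2}P(T-I)e_0 .$$
The $N+1$ coordinates of $P(T-I)e_0$ are the coefficients of $P(z-1)$, and their sum is $1$. Hence $R\ge2/(N+1)\ge1/M$.

From now on let $\kappa\le N$, so that $M=\max\{\sqrt N,\kappa\}$.

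*Step 1: the operator.* Put $m=\lceil15M\rceil$. Then
$$15\le m\le16M,\qquad \kappa/m\le1/15,\qquad N/m^2\le1/225. \tag{3.1}$$
Let $T$ be the cyclic shift $e_i\mapsto e_{i+1}$ on $\mathbb R^{N+m+1}$, and let
$$u_0=m^{-1/2}(e_0+\dots+e_{m-1}).$$
Then $(T-I)u_N=m^{-1/2}(T^m-I)P(T-I)e_0$. The polynomial $(z^m-1)P(z-1)$ has degree at most $N+m$, so Parseval's identity gives
$$\frac1{2\pi}\int_0^{2\pi}|\Phi(e^{i\theta})|^2d\theta=\frac{mR^2}4,\qquad\text{where }\Phi(z):=\frac{1-z^{-m}}2\,P(z-1). \tag{3.2}$$
In particular $R>0$. Put $\sigma=mR/2$. We shall prove that $\sigma\ge e^{-5/2}$, and for this we may assume $\sigma\le1$.

*Step 2: a subharmonic function.* We use standard facts from [25]. Let $W\ge0$ be the harmonic function on $\{|z|>1\}\cup\{\infty\}$ with continuous boundary values $\log^+(|\Phi|/\sigma)$. The Poisson kernel at $e^{1/m}$ is at most
$$\frac{e^{1/m}+1}{e^{1/m}-1}\le2m+1 .$$
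Since $\log^+t\le t^2/(2e)$, it follows from (3.2) that
$$W(e^{1/m})\le\frac{2m+1}{2em}<0.39. \tag{3.3}$$

Take $\tau$ from Lemma 2.4 with $s_0=e^{1/m}-1$. For $\zeta=\xi+i\eta$ with $\xi\ge0$, define
$$\psi(\zeta)=\log|\Phi(e^\zeta)|-\tau\xi-W(e^\zeta).$$
This function is upper semicontinuous, and it is subharmonic for $\xi>0$.

We have $s_0\ge1/m$ and $\kappa s_0\le e^{1/15}/15$, so $2-e^{\kappa s_0}>0.92$. Lemma 2.4(a) and (3.3) give
$$\psi(1/m)\ge\log\big(0.46(1-e^{-1})\big)-0.39>-1.63. \tag{3.4}$$

*Step 3: two upper bounds.* The function $z^{-N}\Phi(z)$ is holomorphic outside the unit disc, including at infinity. The maximum principle gives $\log|z^{-N}\Phi(z)|-W(z)\le\log\sigma$ there. Equivalently,
$$\psi(\zeta)\le\log\sigma+(N-\tau)\xi\qquad(\xi\ge0). \tag{3.5}$$

Consider the bounded domain
$$\mathcal D=\{\xi+i\eta:\ |\eta|<1/15,\ \ 0<\xi<5\max\{1/m,|\eta|\}\},$$
which contains $1/m$. On its right boundary, where $\xi=5\max\{1/m,|\eta|\}$, we have $5/m\le\xi\le1/3$ and $|\eta|\le\xi/5$. There $s=e^\zeta-1$ satisfies
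$$\operatorname{Re}s=e^\xi(\cos\eta-e^{-\xi})\ge e^\xi\Big(\xi-\frac{\xi^2}2-\frac{\xi^2}{50}\Big)\ge\frac45\xi e^\xi,$$
while $s_0$ and $|\operatorname{Im}s|$ are at most $\frac15\xi e^\xi$. Thus (2.3) holds. Moreover $\operatorname{Re}s\le\xi+\xi^2$ and $|s|\le\frac54\operatorname{Re}s\le2\xi$. Since $|\Phi(e^\zeta)|\le|P(s)|$ and $W\ge0$, Lemma 2.4(b) yields
$$\psi(\zeta)\le\tau\xi^2+2\kappa\xi\quad\text{on the right boundary of }\mathcal D. \tag{3.6}$$

*Step 4: a harmonic majorant.* We claim that
$$\psi(1/m)\le\tfrac45\log\sigma+0.35. \tag{3.7}$$
If $\tau>N$, this follows from (3.5) and $\log\sigma\le0$. So let $\tau\le N$. With the principal square root, put
$$\phi(\zeta)=\operatorname{Re}\Big(\zeta\sqrt{36m^{-2}-\zeta^2}\Big).$$
The closure of $\mathcal D$ meets the real axis in $[0,5/m]$, so $\phi$ is harmonic near that closure.

Write the square root as $p-ip'$ with $p>0$. Then $pp'=\xi\eta$ and $p^2\ge36m^{-2}-\xi^2$, and
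$$\phi(\zeta)=\xi\Big(p+\frac{\eta^2}p\Big)\ge\xi\max\{p,2|\eta|\}.$$
Hence $\phi\ge0$, and $\phi\ge2\xi/15$ on the sides $|\eta|=1/15$. On the right boundary $\phi\ge2\xi^2/5$, because either $|\eta|=\xi/5$, or $\xi=5/m$ and $p\ge\sqrt{11}/m$.

Now consider the harmonic function
$$\Psi(\zeta)=\Big(1-\frac{m\xi}5\Big)\log\sigma+2\kappa\xi+8N\phi(\zeta).$$
On the sides $\xi=0$ and $|\eta|=1/15$ we have $\Psi\ge\log\sigma+N\xi\ge\psi$, by (3.5). On the right boundary the first term of $\Psi$ is nonnegative, so $\Psi\ge2\kappa\xi+N\xi^2\ge\psi$, by (3.6). The maximum principle and (3.1) give
$$\psi(1/m)\le\Psi(1/m)\le\frac45\log\sigma+\frac{2\kappa}m+\frac{48N}{m^2}\le\frac45\log\sigma+0.35 .$$
This proves (3.7).

By (3.4) and (3.7), $\frac45\log\sigma\ge-2$. Therefore
$$R=\frac{2\sigma}m\ge\frac{2e^{-5/2}}{16M}>\frac1{100M}.$$

(ii) If $\kappa\le\sqrt N$, use Lemma 2.1(a); this iteration has backward mass zero. Otherwise perform $n=\min\{N,\lfloor\kappa\rfloor\}$ steps of Halpern's iteration and then stop moving. For these steps,
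$$u_k=u_0+\sum_{j<k}\frac{j+1}{k+1}(Tu_j-u_j).$$
The negative coefficients at step $k$ are therefore $c_{j,k}=-\frac{j+1}{(k+1)(k+2)}$ with $j<k$. Their moduli sum to $\frac{k}{2(k+2)}<\frac12$, so the backward mass is at most $\kappa$. Since $n+1\ge M$, Lemma 2.1(c) completes the proof. ∎

We return to (1.4). To measure the effect of the deficits, apply the same parameters to the identity on $\mathbb R$:
$$q_0=1,\qquad\hat q_n=q_n+\sum_{k=1}^n\alpha_{n,k}(q_k-q_{k-1}),\qquad q_{n+1}=(\beta_n+\delta_n)\hat q_n .$$
Call a run of (1.4) *admissible* if, for all $n$ and $k$,

(a) $\alpha_{n,k}\ge0$ and $\delta_n\ge0$;

(b) $0<\beta_n+\delta_n\le1$ and $q_n>0$.

If $\beta_n+\delta_n=1$ for all $n$, then $q_n=1$ and (b) is automatic. The parameters need not be bounded, and they may depend on $T$ and $x_0$ in any way.

**Theorem 3.2.** (i) *For every $N\ge1$ there are an orthogonal matrix $T$ of order at most $18N$ and a unit vector $x_0$ such that every admissible run satisfies*
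$$\|x_n-Tx_n\|\ge\frac{q_n}{100\sqrt N},\qquad0\le n\le N.$$

(ii) *Let $\{b_n\}_{n\ge1}$ be positive and nonincreasing. There exist an orthogonal operator $T$ on $\ell^2$ and a point $x_0$ such that every admissible run satisfies*
$$\|x_n-Tx_n\|\ge q_nb_n\qquad\text{for all }n\ge1$$
*if and only if $\sum_nb_n^2<\infty$.*

*Proof.* (i) We first remove the deficits, for any linear $T$. By induction, $0<q_{n+1}\le\hat q_n\le q_n$. Put $y_n=x_n/q_n$, $\hat y_n=w_n/\hat q_n$ and $\lambda_n=\delta_n/(\beta_n+\delta_n)$. Then
$$y_{n+1}=(1-\lambda_n)\hat y_n+\lambda_nT\hat y_n$$
and
$$\hat y_n=y_n+\frac1{\hat q_n}\sum_{k=1}^n\alpha_{n,k}\big[q_{k-1}(y_k-y_{k-1})+(q_{k-1}-q_k)(y_n-y_k)\big]. \tag{3.8}$$
Each $y_n-y_k$ is a sum of consecutive differences. Hence $\{y_n\}$ is an admissible run without deficits, and we may assume $\beta_n+\delta_n=1$.

Let $C_n$ be the convex cone generated by the vectors $Tw_j-w_j$ with $j\le n$. By (1.4) and induction, $x_{n+1}-x_n\in C_n$. Therefore $x_{n+1}-w_n$ and $w_{n+1}-w_n$ also belong to $C_n$. It follows that $w_0,\dots,w_{n-1},x_n$ is a sequence of the form (1.5) with backward mass zero. Now apply Theorem 3.1(i) with $\kappa=0$.

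(ii) Necessity follows from Lemma 2.1(a). For sufficiency we use a direct sum, as in [16]. For $j\ge1$, let $T_j$ and $v_j$ be the matrix and the unit vector from (i) with $N=2^j$. Put
$$T=\bigoplus_{j\ge1}T_j,\qquad x_0=\bigoplus_{j\ge1}100\cdot2^{j/2}\,b_{2^{j-1}}v_j .$$
Cauchy's condensation test shows that $x_0\in\ell^2$. Each component of an admissible run is an admissible run with the same parameters. If $2^{j-1}\le n\le2^j$, the $j$-th component of the residual has norm at least $q_nb_{2^{j-1}}\ge q_nb_n$. ∎

For one-step inertia, not even the constant can be improved.

**Theorem 3.3.** *Let $T$ be the rotation of the plane through an angle $\theta\in(0,2\pi/3]$, and let $\|x_0\|=1$. Every admissible run with $\alpha_{n,k}=0$ for $k<n$ satisfies*
$$\|x_n\|\ge q_n\cos^n(\theta/2),\qquad n\ge0. \tag{3.9}$$
*Consequently, among all rules for choosing $\alpha_n\ge0$ and $\lambda_n\ge0$ in* (1.2) *with $x_{-1}=x_0$, the smallest worst-case value of $\|x_N-Tx_N\|/d_0$ for $N\ge1$ is*
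$$2\sqrt{N^N/(N+1)^{N+1}} .$$
*It is attained by $\alpha_n=0$, $\lambda_n=1/2$.*

*Proof.* The substitution (3.8) preserves one-step inertia, so we may assume $\beta_n+\delta_n=1$. Write $\alpha_n=\alpha_{n,n}$, identify the plane with $\mathbb C$, and put
$$c=\cos(\theta/2),\qquad\ell(z)=\operatorname{Re}(e^{-i\theta/2}z),\qquad\Omega=\{z:\ell(z)\ge c\}.$$
Then $\ell(1)=\ell(e^{i\theta})=c$, and $|z|\ge c$ on $\Omega$. We claim that
$$\ell\Big(\frac1{z_1z_2}\Big)\le c\qquad(z_1,z_2\in\Omega). \tag{3.10}$$

Write $z_j=|z_j|e^{i(\theta/2+\varphi_j)}$ with $|\varphi_j|<\pi/2$, so that $|z_j|\ge c/\cos\varphi_j$. The left side of (3.10) equals $\cos(3\theta/2+\varphi_1+\varphi_2)/|z_1z_2|$. If it is positive, choose $\varphi_3\in(-\pi/2,\pi/2)$ with
$$\varphi_1+\varphi_2+\varphi_3\equiv-3\theta/2\pmod{2\pi}.$$
Since $3\theta/2\le\pi$, the mean of the three angles has modulus at least $\theta/2$. Concavity of $\log\cos$ gives $\prod_j\cos\varphi_j\le c^3$, and (3.10) follows.

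Put $\mu_n=\beta_n+\delta_ne^{i\theta}$. Then $\ell(\mu_n)=c$ and $x_{n+1}=\mu_nw_n$. Suppose that $x_n\ne0$ and $\nu_n:=w_n/x_n\in\Omega$, as is the case for $n=0$. Then $x_{n+1}\ne0$, and
$$\nu_{n+1}=1+\alpha_{n+1}\Big(1-\frac1{\mu_n\nu_n}\Big),\qquad\frac{w_{n+1}}{w_n}=\mu_n+\alpha_{n+1}\Big(\mu_n-\frac1{\nu_n}\Big).$$
Both numbers lie in $\Omega$, by (3.10) applied to the pairs $(\mu_n,\nu_n)$ and $(1,\nu_n)$. By induction $|w_n|\ge c^n$, and so $|x_{n+1}|\ge c^{n+1}$. This proves (3.9).

Finally, $\|x_N-Tx_N\|=2\sin(\theta/2)\|x_N\|$. The choice $\sin^2(\theta/2)=1/(N+1)$ gives the stated lower bound, and Lemma 2.1(b) gives the matching upper bound. ∎

**Corollary 3.4.** *There are an orthogonal operator $T$ on $\ell^2$ and a point $x_{-1}=x_0$ with the following property. Let $\{x_n\}$ be generated by* (1.3) *with $r_n=0$, $\delta_n\ge0$ and $0\le\alpha_n\le\alpha<1$. Suppose that the deficits $\chi_n=1-\beta_n-\delta_n$ satisfy*
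$$0\le\chi_n\le(1-\alpha)^2/4,\qquad\sum_n\chi_n<\infty .$$
*Then there is $q>0$, depending only on $\alpha$ and $\{\chi_n\}$, such that $q_n\ge q$ and*
$$\|x_n-Tx_n\|\ge\frac q{\sqrt n\,\log(n+1)}\qquad\text{for all }n\ge1 .$$

*Proof.* By Theorem 3.2(ii), it suffices to bound $q_n$ from below. Put $q_{-1}=1$ and $E=(1-\alpha)/(1+\alpha)$. Then
$$\frac1{(1+E)(1-\alpha E)}=1-\frac{(1-\alpha)^2}{2(1+\alpha^2)}\le1-\chi_n .$$
If $0<q_n\le q_{n-1}\le(1+E)q_n$, it follows that
$$q_n\ge q_{n+1}\ge(1-\chi_n)(1-\alpha E)q_n\ge\frac{q_n}{1+E}.$$
So these inequalities hold for all $n$, and $q_n\ge2^{-n}$.

Choose $n_0$ with $\sum_{n\ge n_0}\chi_n\le(1-\alpha)/4$. Summing $q_n-q_{n+1}\le\alpha(q_{n-1}-q_n)+\chi_nq_n$ over $n\ge n_0$ gives
$$(1-\alpha)\big(q_{n_0}-\lim_nq_n\big)\le\Big(\alpha E+\frac{1-\alpha}4\Big)q_{n_0}\le\frac34(1-\alpha)q_{n_0}.$$
Hence $q=2^{-n_0-2}$ works. ∎

The bound $\chi_n\le(1-\alpha)^2/4$ is not assumed in [7], although summability implies it for large $n$. It prevents the first steps from jumping to the fixed point $0$.

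**Remark 3.5.** No plane rotation can serve in Theorem 3.2(i) for large $N$. Apply (1.1) with $\lambda_n=1/2$ to the rotation through $\theta\in(0,\pi)$. The directions of $x_k-x_{k-1}$ advance by $\theta/2$, so the first $n$ of them positively span the plane once $(n-1)\theta>2\pi$. Suitable $\alpha_{n,k}\ge0$ then give $w_n=0$. Thus a rotation is either solved exactly within $N$ steps, or has initial residual $O(1/N)$.

**Remark 3.6.** Schemes that use two different extrapolated points in each step need not have the form (1.4), and they include the fast Krasnoselskii-Mann method [26, Appendix A]. Theorem 3.1 still applies to their evaluation points. It shows that any prescribed method (1.5) with the guarantee $Cd_0/N$ has backward mass at least $N/(100C)$ once $N>(100C)^2$.

## 4. Application to the Douglas-Rachford splitting method

For maximal monotone operators $A,B$ and $\gamma>0$, put $J^A_\gamma=(I+\gamma A)^{-1}$ and $R^A_\gamma=2J^A_\gamma-I$, and likewise for $B$. By the inertial Douglas-Rachford method we mean (1.4) applied to $T=R^A_\gamma R^B_\gamma$. Its residual
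$$x-Tx=2\big(J^B_\gamma x-J^A_\gamma R^B_\gamma x\big)$$
measures the disagreement between the two resolvent steps.

**Theorem 4.1.** *Each operator $T$ used in Theorems 3.2 and 3.3 and Corollary 3.4 equals $R^A_\gamma R^B_\gamma$ for every $\gamma>0$, where $A$ and $B$ are the normal cone operators of two closed subspaces $X_A$ and $X_B$. Hence those lower bounds hold for the inertial Douglas-Rachford method on linear feasibility problems.*

*Proof.* For the normal cone operator of a closed subspace $X$, the reflected resolvent is $2\Pi_X-I$, where $\Pi_X$ is the orthogonal projection. Every orthogonal involution has this form.

With indices read cyclically, the shift is the involution $e_i\mapsto e_{-i}$ followed by the involution $e_i\mapsto e_{1-i}$. This factorization passes to direct sums. The rotation through $\theta$ is the product of the reflections in two lines at angle $\theta/2$. ∎

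In particular, consider two lines at an angle of at most $\pi/3$. By (3.9), no choice of $\alpha_n,\lambda_n\ge0$ in (1.2) brings any iterate closer to the solution than the corresponding classical Douglas-Rachford iterate.

## 5. Application to image recovery

The restoration model used in [7] is
$$\min_y\ \tfrac12\|Ky-g\|^2+\mu\|y\|_1 . \tag{5.1}$$
Let $B$ be the gradient of the first term and $A$ the subdifferential of the second. Then $J^A_\gamma$ is soft thresholding at level $\gamma\mu$. We show that the lower bound already occurs for this model, with an ill-conditioned matrix $K$.

**Theorem 5.1.** *Let $N\ge1$ and $\gamma,\mu,C>0$. There are an invertible matrix $K$ of order at most $18N$, a vector $g$, and a point $x_0$ not fixed by $T=R^A_\gamma R^B_\gamma$, such that every run of* (1.4) *with $\beta_n+\delta_n=1$ and $\alpha_{n,k},\delta_n\in[0,C]$ satisfies*
$$\|x_n-Tx_n\|\ge\frac{d_0}{200\sqrt N},\qquad0\le n\le N .$$

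*Proof.* Let $S=(2\Pi_{X_A}-I)(2\Pi_{X_B}-I)$ and $u_0$ be the shift and the unit vector of Theorem 3.1(i) for $\kappa=0$. Choose orthonormal coordinates in which $X_A$ is a coordinate subspace. Let $\bar y$ have entries $1$ in the coordinates of $X_A$ and $0$ elsewhere. For $t>0$ put
$$K=t\,\Pi_{X_B^\perp}+t^{-1}\Pi_{X_B},\qquad g=K\bar y+\mu K^{-1}\bar y,\qquad z=(1-\gamma\mu)\bar y .$$
Then $B\bar y=-\mu\bar y$, so $J^B_\gamma z=\bar y$ and $R^B_\gamma z=(1+\gamma\mu)\bar y$.

Within distance $\varrho=\min\{1,\gamma\mu\}$ of the last point, $J^A_\gamma y=\Pi_{X_A}y-\gamma\mu\bar y$. Hence, for $\|x-z\|\le\varrho$,
$$Tx=z+S_t(x-z),\qquad S_t=(2\Pi_{X_A}-I)\big(2(I+\gamma K^2)^{-1}-I\big).$$

As $t\to\infty$, we have $S_t\to S$. By (3.2), $P\mapsto\|(S-I)P(S-I)u_0\|$ is a norm on the finite-dimensional space of real polynomials of degree at most $N$. We can therefore fix $t$ so large that
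$$\|(S_t-I)P(S_t-I)u_0\|\ge\tfrac12\|(S-I)P(S-I)u_0\| \tag{5.2}$$
for all such $P$.

Take $x_0=z+ru_0$ with $r>0$. Since the parameters are bounded and $T$ is nonexpansive, all $x_n$ and $w_n$ with $n\le N$ lie within distance $C'r$ of $z$, where $C'$ depends only on $N$ and $C$. Choose $r\le\varrho/C'$.

As in the proof of Theorem 3.2, $x_n-z=rP(S_t-I)u_0$ for a polynomial $P$ generated by (2.5) with all $c_{j,k}\ge0$. Theorem 3.1(i) and (5.2) give $\|x_n-Tx_n\|\ge r/(200\sqrt N)$. In particular $x_0\notin F(T)$. Since $d_0\le r$, the proof is complete. ∎

This is consistent with the experiments in [7], which take $\mu=10^{-62}$. There $R^A_\gamma$ is numerically the identity, so $T$ is in effect affine with a symmetric linear part. Momentum is known to help in that setting.

## 6. Conclusions

For the Krasnoselskii-Mann iteration (1.4) without deficits, the optimal worst-case residual under nonnegative inertia and relaxation has order $N^{-1/2}$, whatever the memory and however the parameters are chosen. With one step of memory, the best choice is to use no inertia at all. Within the class (1.5), a worst-case residual of order $N^{-p}$ with $1/2<p\le1$ requires backward mass of order at least $N^p$, and that amount suffices.

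These are worst-case statements, and inertia can still help on particular problems. The constant $1/100$ has not been optimized, and the exact constant for unrestricted memory remains open.

## References

[1] M.A. Krasnoselskii, Two remarks on the method of successive approximations, Usp. Mat. Nauk 10 (1955) 123–127.

[2] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953) 506–510.

[3] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001) 3–11.

[4] P.E. Maingé, Convergence theorems for inertial KM-type algorithms, J. Comput. Appl. Math. 219 (2008) 223–236.

[5] R.I. Boţ, E.R. Csetnek, C. Hendrich, Inertial Douglas-Rachford splitting for monotone inclusion problems, Appl. Math. Comput. 256 (2015) 472–487.

[6] C. Kanzow, Y. Shehu, Generalized Krasnoselskii-Mann-type iterations for nonexpansive mappings in Hilbert spaces, Comput. Optim. Appl. 67 (2017) 595–620.

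[7] A. Padcharoen, P. Kumam, P. Chaipunya, Y. Shehu, Convergence of inertial modified Krasnoselskii-Mann iteration with application to image recovery, Thai J. Math. 18(1) (2020) 126–142.

[8] Y. Shehu, Convergence rate analysis of inertial Krasnoselskii-Mann type iteration with applications, Numer. Funct. Anal. Optim. 39 (2018) 1077–1091.

[9] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, Set-Valued Var. Anal. 32 (2024), article 10.

[10] Q.L. Dong, J.Z. Huang, X.H. Li, Y.J. Cho, Th.M. Rassias, MiKM: multi-step inertial Krasnosel'skiĭ-Mann algorithm and its applications, J. Global Optim. 73 (2019) 801–824.

[11] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[12] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[13] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, 2022.

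[14] Z. Jia, Y. Shehu, Y. Yao, Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643 (2026).

[15] R.I. Boţ, D.-K. Nguyen, Fast Krasnosel'skiĭ-Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, SIAM J. Numer. Anal. 61 (2023) 2813–2843.

[16] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, 115–163.

[17] J.P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023) 343–374.

[18] D. Sarkar, V. Aggarwal, Non-expansive two-time-scale stochastic approximation: a fixed-schedule one-quarter barrier and bias-corrected acceleration, arXiv:2607.13414 (2026).

[19] N. Golowich, S. Pattathil, C. Daskalakis, Tight last-iterate convergence rates for no-regret learning in multi-player games, Advances in Neural Information Processing Systems 33, 2020.

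[20] C. Poon, J. Liang, Trajectory of alternating direction method of multipliers and adaptive acceleration, Advances in Neural Information Processing Systems 32, 2019.

[21] G. Gidel et al., Negative momentum for improved game dynamics, Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics, 2019.

[22] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[23] G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020) 1905–1921.

[24] A.D. Scott, A.D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, J. Stat. Phys. 118 (2005) 1151–1261.

[25] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[26] T. Yang, T. Jiang, Y. Chi, A. Cutkosky, L. Xiao, Stochastic inertial Krasnosel'skii-Mann iteration achieves near-optimal sample complexity, arXiv:2609.28543 (2026).
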